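# A DIRECT PROOF OF THE ERNST–VOLLE ZERO DUALITY GAP CRITERION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ernst and Volle proved that a consistent convex program over a Euclidean space, with finitely many constraints and closed proper convex data, has no duality gap in two situations: when it has no direction of recession, and when one of its directions of recession is of inner aperture type for the objective function or for the feasible set. They also showed that the second condition is sharp. We give short, self-contained proofs of these results in their full generality, without separation theorems, conjugate functions, or the geometry of boundary rays and asymptotes.

*Mathematics Subject Classification.* 49N15, 52A20, 90C25.

*Key words and phrases.* convex programs, duality gap, inner aperture directions, continuous convex sets, exponential penalty.

## 1. INTRODUCTION

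This note simplifies the proof of the zero duality gap criterion of Ernst and Volle [10, Theorem 3], and of the two characterizations on which it rests [10, Theorems 1 and 2].

The criterion extends the classical theorem of primal attainment, which concerns programs without directions of recession. Since that theorem is one half of the criterion, we prove it as well. Apart from elementary inequalities, the only tools are finite-dimensional compactness and the derivative of the exponential function.

### 1.1. Convex programs and their directions of recession

Let $X$ be a Euclidean space, and let $\Gamma_0(X)$ be the class of proper, convex, lower semicontinuous functions $h:X\to\mathbb R\cup\{+\infty\}$. We write $[h\le r]$ for a sub-level set. The indicator function $\iota_C$ of a set $C$ equals $0$ on $C$ and $+\infty$ elsewhere.

A *convex program* $P(f,g_i)$ is given by functions $f,g_1,\dots,g_n\in\Gamma_0(X)$, $n\ge1$, whose *feasible set* $A=\bigcap_{i=1}^n[g_i\le0]$ is non-empty. Its primal and dual values are

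$$p=\inf_A f,\qquad d=\sup_{r_1,\dots,r_n\ge0}\ \inf_X\Big(f+\sum_{i=1}^n r_ig_i\Big),$$

where $0\cdot(+\infty)=+\infty$. As in [10], the set $A$ need not meet $\operatorname{dom}f$, and both values may be infinite. The *duality gap is zero* if $p=d$. We always have

$$\inf_X f\le d\le p. \tag{1}$$

For the first inequality take all $r_i=0$, and for the second restrict the inner infimum to $A$.

A vector $v\ne0$ is a *direction of recession* of $h\in\Gamma_0(X)$ if

$$h(x+sv)\le h(x)\qquad\forall x\in X,\ s\ge0.$$

It is a direction of recession of a non-empty closed convex set $C$ if $C+\mathbb R_+v\subset C$. The directions of recession of a program are those common to $f$ and $A$.

**Theorem of primal attainment** ([2, Proposition 5.3.3]; in this generality, [10, Appendix]). *If a convex program has no direction of recession, then $p=d$, and $p$ is attained when finite.*

The case of a bounded feasible set is known as the Clark–Duffin theorem [8].

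**Remark 1.** The proof in [10] identifies $d$ with the biconjugate of the value function at the origin. It then shows that the value function is proper and closed, using an existence theorem for minimizers and a theorem on closed linear images. Another classical route uses a convex theorem of the alternative ([12], [17, Theorem 21.3]). Such theorems rest on separation and give non-negative multipliers, so a zero multiplier for the objective must still be excluded or repaired. In the Appendix we minimize one sum of exponentials instead. Its terms at the minimum point are the multipliers, and they are automatically positive.

**Remark 2.** This device has well-known precedents. Exponential weights serve as multipliers in penalty methods [1, 18], and the logarithm of a sum of exponentials is used to prove Gordan's theorem in [5, §2.2]. Minimizing a penalty and then differentiating a majorant along a segment is the method of Nikaidô's proof of the minimax theorem [16], as presented by Calder [7].

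### 1.2. The simplifications and the plan of the note

Theorems 1 to 7 are numbered as in [10]. The main results are Theorems 1, 2 and 3, and all the work for them is done in Section 2 and the Appendix.

Section 2 characterizes the directions of recession which force a zero gap. In [10], these directions are first described geometrically, by means of results from [3], [9] and [13]. The converse for feasible sets is then split into a boundary ray case, which needs a supporting hyperplane, and an asymptote case. We need none of this preparation, and replace both cases by one objective function, which is affine on a half-line. Two ingredients are retained from [10]: the observation that the sufficient conditions give $p=\inf_Xf$, and the constraint (2), for which we give a one-line estimate.

Section 3 states the criterion and recovers its applications to continuous convex sets. The Appendix proves the theorem of primal attainment.

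The journal version of [10] is [11], which also reports a referee's proof of the Clark–Duffin theorem. Bonenti and Martínez-Legaz [4] extended the theory to saddle values of bifunctions. The full texts of [4] and [11] were not available for this note, so the detailed comparison above is with [10].

## 2. DIRECTIONS OF RECESSION WHICH FORCE A ZERO GAP

We begin with a standard fact (compare [17, §8]), to be used in Section 3 and in the Appendix.

**Lemma 1.** *Let $h\in\Gamma_0(X)$ be bounded above on a sequence $(x_j)$ such that $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to v$. Then $v$ is a direction of recession of $h$.*

*Proof of Lemma 1.* Let $c\in\mathbb R$ be an upper bound for the $h(x_j)$. Given $x\in\operatorname{dom}h$ and $s>0$, put $t_j=s/\|x_j\|$. Then $t_j\to0$ and $(1-t_j)x+t_jx_j\to x+sv$. Lower semicontinuity and convexity give

$$h(x+sv)\le\liminf_{j\to\infty}\big((1-t_j)h(x)+t_jc\big)=h(x).\qquad\square$$

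The next definition, taken from [10], extends to functions the inner aperture directions of Larman [15] and Brøndsted [6].

**Definition 1.** A direction of recession $v$ of $f\in\Gamma_0(X)$ is an *ia-direction* of $f$ if

$$\lim_{s\to\infty}f(x+sv)=\inf_Xf\qquad\forall x\in X.$$

The ia-directions of a non-empty closed convex set $C$ are those of $\iota_C$. For a set, the condition therefore says that every $x\in X$ satisfies $x+sv\in C$ for all large $s$.

### 2.1. The case of the objective function

**Theorem 1.** *For a direction of recession $v$ of $f\in\Gamma_0(X)$, the following are equivalent:*

*i) $v$ is an ia-direction of $f$;*

*ii) every convex program with objective $f$ which has $v$ as a direction of recession has zero duality gap.*

*Proof of Theorem 1.* $i)\Rightarrow ii)$. Take $a\in A$. The half-line $a+\mathbb R_+v$ lies in $A$, so $p\le\lim_{s\to\infty}f(a+sv)=\inf_Xf$. By (1), $p=d$.

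$ii)\Rightarrow i)$. We may assume that $\|v\|=1$. Fix $a\in X$ and consider $P(f,g)$, where

$$g(x)=\|x-a\|-\langle x-a,v\rangle. \tag{2}$$

By the equality case of the Cauchy–Schwarz inequality, the feasible set is $a+\mathbb R_+v$. Hence $v$ is a direction of recession of the program, and $p=\lim_{s\to\infty}f(a+sv)$.

For $x\in X$ and $s>0$, expanding the right side of $2s\|x-a+sv\|\le s^2+\|x-a+sv\|^2$ gives $g(x+sv)\le\|x-a\|^2/(2s)$. Thus, for every $r\ge0$,

$$\inf_X(f+rg)\le f(x+sv)+rg(x+sv)\le f(x)+\frac{r\|x-a\|^2}{2s}.$$

Let $s\to\infty$ and take the infimum over $x$. Together with (1), this gives $d=\inf_Xf$. The equality $p=d$ now reads $\lim_{s\to\infty}f(a+sv)=\inf_Xf$, and $a$ was arbitrary. $\square$

### 2.2. The case of the feasible set

**Theorem 2.** *For a direction of recession $v$ of a non-empty closed convex set $A\subset X$, the following are equivalent:*

*i) $v$ is an ia-direction of $A$;*

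*ii) every convex program with feasible set $A$ which has $v$ as a direction of recession has zero duality gap.*

*Proof of Theorem 2.* $i)\Rightarrow ii)$. Given $x\in X$, choose $s\ge0$ with $x+sv\in A$. Then $p\le f(x+sv)\le f(x)$. Hence $p\le\inf_Xf$, and $p=d$ by (1).

$ii)\Rightarrow i)$. Fix $x\in X$ and $a\in A$. Let $g=\operatorname{dist}(\cdot,A)$, and define $f\in\Gamma_0(X)$ by

$$f(x+sv)=-s\quad(s\ge0),\qquad f=+\infty\ \text{ outside } x+\mathbb R_+v. \tag{3}$$

The program $P(f,g)$ has feasible set $A$ and has $v$ as a direction of recession. Since $a+sv\in A$,

$$(f+rg)(x+sv)\le-s+r\|x-a\|\qquad\forall r,s\ge0.$$

So $d=-\infty$, and $ii)$ gives $p=-\infty$. Therefore the half-line $x+\mathbb R_+v$ meets $A$. It stays in $A$ from then on, because $A+\mathbb R_+v\subset A$. $\square$

**Remark 3.** If the half-line in (3) misses $A$, then $p=+\infty$. Such programs are expressly admitted in [10, Remark 1], and the original proof of Theorem 2 also uses one in its asymptote case.

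## 3. THE ZERO DUALITY GAP CRITERION AND ITS APPLICATIONS

**Theorem 3.** *A convex program has zero duality gap in each of the following cases:*

*a) it has no direction of recession;*

*b) one of its directions of recession is an ia-direction of its objective function or of its feasible set.*

*Proof of Theorem 3.* Case $b)$ follows from Theorems 1 and 2. Case $a)$ is Theorem 8 of the Appendix, whose proof uses no earlier result except Lemma 1 and (1). $\square$

The rest of this section derives the applications given in [10]. It plays no part in the proof of Theorems 1 to 3.

**Theorem 4.** *Every convex program over $X=\mathbb R$ has zero duality gap.*

*Proof of Theorem 4.* In $\mathbb R$, two half-lines with the same direction share a half-line. So every direction of recession of $A$ is an ia-direction, and Theorem 3 applies. $\square$

Following Gale and Klee [13], a *boundary ray* of a closed convex set $C$ is a half-line in its boundary, and an *asymptote* is a half-line disjoint from $C$ but at distance zero from it. The set is *continuous* if it has neither. The next proposition is known (see [3], [13] and [10, §§2–3]); we prove it for completeness.

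**Proposition 1.** *i) A non-empty closed convex set $C$ is continuous if and only if all its directions of recession are ia-directions.*

*ii) For $f\in\Gamma_0(X)$, the sets $[f\le r]$ with real $r>\inf_Xf$ are all continuous if and only if all the directions of recession of $f$ are ia-directions.*

*Proof of Proposition 1.* $i)$ Let $v$ be a direction of recession of $C$ which is not an ia-direction. Then $U=C+\mathbb Rv$ differs from $X$, so it has a boundary point $x$, and the whole line $x+\mathbb Rv$ lies in the boundary of $U$.

If $x\in U$, this line contains a half-line lying in $C$. Since $C\subset U$, that half-line is a boundary ray of $C$. If $x\notin U$, the line misses $C$. The function $s\mapsto\operatorname{dist}(x+sv,C)$ is non-increasing on $\mathbb R$ with infimum $\operatorname{dist}(x,U)=0$, so $x+\mathbb R_+v$ is an asymptote.

Conversely, let $H=x+\mathbb R_+v$, with $\|v\|=1$, be a boundary ray or an asymptote. There are $s_j\to\infty$ and $x_j\in C$ with $x_j-(x+s_jv)\to0$. (For an asymptote, note that each bounded part of $H$ is at positive distance from $C$.) Lemma 1, applied to $\iota_C$, shows that $v$ is a direction of recession of $C$.

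Suppose that $v$ is an ia-direction, and take a simplex with $x$ in its interior. For large $s$, translation by $sv$ carries all its vertices into $C$. Then $H$ meets the interior of $C$, which is impossible.

$ii)$ By Lemma 1, each set $[f\le r]$ with $r>\inf_Xf$ has the same directions of recession as $f$. By Definition 1, such a direction is an ia-direction of $f$ exactly when it is an ia-direction of all these sets. Now apply $i)$. $\square$

**Theorem 5.** *A convex program has zero duality gap if $F=f+\iota_A$ is proper and $[F\le r]$ is continuous for every real $r>\inf_XF$.*

*Proof of Theorem 5.* Any direction of recession $v$ of the program is one of $F$, and hence an ia-direction of $F$ by Proposition 1. For each $x$, the value $F(x+sv)$ is then finite for large $s$, so $x+sv\in A$. Thus $v$ is an ia-direction of $A$, and Theorem 3 applies. $\square$

**Theorem 6.** *Let $f\in\Gamma_0(X)$. All convex programs with objective $f$ have zero duality gap if and only if $[f\le r]$ is continuous for every real $r>\inf_Xf$.*

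**Theorem 7.** *Let $A\subset X$ be non-empty, closed and convex. All convex programs with feasible set $A$ have zero duality gap if and only if $A$ is continuous.*

*Proof of Theorems 6 and 7.* By Proposition 1, the continuity condition says that every direction of recession of $f$, respectively of $A$, is an ia-direction. This is sufficient by Theorem 3. It is necessary by Theorem 1, respectively Theorem 2. $\square$

## 4. APPENDIX

We prove the theorem of primal attainment, with no condition on the domains of the functions. Recall that a lower semicontinuous function on $X$ attains its minimum if it is proper and its sub-level sets are bounded.

**Theorem 8.** *Let $P(f,g_i)$ be a convex program with no direction of recession. For every real $\alpha<p$ there are $r_1,\dots,r_n>0$ such that*

$$f+\sum_{i=1}^nr_ig_i\ge\alpha\quad\text{on }X. \tag{4}$$

*Consequently $p=d$. Moreover, $p$ is attained when finite.*

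*Proof of Theorem 8.* For any real $\alpha$, the lower semicontinuous function

$$m=\max(f-\alpha,g_1,\dots,g_n)$$

has bounded sub-level sets. Otherwise one of them contains a sequence with $\|x_j\|\to\infty$ and, after extraction, $x_j/\|x_j\|\to v$. By Lemma 1, $v$ is then a direction of recession of $f$ and of every $g_i$, hence also of $A$, contrary to the hypothesis.

If $p$ is finite, the choice $\alpha=p+1$ shows that the non-empty set $A\cap[f\le p+1]=[m\le0]$ is compact. So $p$ is attained.

Now fix $\alpha<p$, so that $m>0$ on $X$. If $m\equiv+\infty$, then (4) holds with all $r_i=1$. Otherwise $m$ attains a positive minimum, and we choose $k>0$ with $km\ge n$ on $X$. Put

$$h_0=k(f-\alpha),\qquad h_i=kg_i\quad(1\le i\le n),\qquad \Phi=\sum_{i=0}^ne^{h_i},$$

where $e^{+\infty}=+\infty$. The function $\Phi$ is lower semicontinuous, has the same domain as $m$, and satisfies $\Phi\ge km$. It therefore attains a finite minimum at some point $z$. Set $\lambda_i=e^{h_i(z)}>0$.

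For $x\in\operatorname{dom}m$ and $t\in[0,1]$, the minimality of $\Phi(z)$ and the convexity of the $h_i$ give

$$\sum_{i=0}^n\lambda_i\le\Phi\big(z+t(x-z)\big)\le\sum_{i=0}^n\lambda_i\,e^{t(h_i(x)-h_i(z))}.$$

The two ends agree at $t=0$, so the derivative of the right side at $t=0$ is non-negative. That is,

$$\sum_{i=0}^n\lambda_ih_i(x)\ge\sum_{i=0}^nh_i(z)\,e^{h_i(z)}. \tag{5}$$

One term on the right of (5) is at least $n$, because $\max_ih_i(z)=km(z)\ge n$. Each of the other $n$ terms is at least $-1$, because $ue^u\ge-1/e$ for all real $u$. Hence $\sum_{i=0}^n\lambda_ih_i\ge0$ on $\operatorname{dom}m$, while outside $\operatorname{dom}m$ this sum is $+\infty$. Dividing by $k\lambda_0$ gives (4) with $r_i=\lambda_i/\lambda_0$.

Thus $d\ge\alpha$ for every real $\alpha<p$, and (1) yields $p=d$. $\square$

**Remark 4.** The convention $0\cdot(+\infty)=0$ can give a strictly smaller dual value [14, Example 1.1]. All the theorems above hold under that convention too, with the same proofs. Indeed, (1) remains true, the constraints constructed in Section 2 are finite-valued, and the multipliers in (4) are positive.
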